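\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\avg}{avg}
\newcommand{\kl}[2]{\KL(#1\,\|\,#2)}
\newcommand{\pirad}{\pi^\star_{\rm rad}}
\newcommand{\Trad}{T^\star_{\rm rad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Radial variational inference via harmonic averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

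\begin{document}
\maketitle

\begin{abstract}
Radial variational inference fits a rotation-invariant distribution to a posterior $\pi$. The algorithm \texttt{radVI} of \citet{GCFP} does so by projected gradient descent over piecewise linear radial maps, and its convergence theorem rests on a regularity theorem for the optimal map. We give short proofs of regularity and convergence by one-dimensional calculus. The key step is to compare the iterates with one explicit map, whose slopes are harmonic means of the optimal slopes. The simpler argument is also sharper. For a posterior with condition number $\kappa$, it removes the factor $\kappa$ from the second-derivative bound, and it reaches accuracy $\eps$ in $\widetilde O(\kappa^2/\eps)$ iterations instead of the stated $\widetilde O(\kappa^5/\eps)$, with fewer basis functions. It also repairs a mismatch among the parameters of the original theorem.
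\end{abstract}

\section{Introduction}

Variational inference (VI) replaces a posterior $\pi\propto\exp(-V)$ on $\R^d$ by the closest member of a tractable family. When that family is the set $\cC_{\rm rad}$ of rotation-invariant distributions, the problem reads
\begin{align*}
\pirad\defeq\operatorname*{arg\,min}_{\mu\in\cC_{\rm rad}}\kl{\mu}{\pi}\,.
\end{align*}
\citet{GCFP} solve it by learning the optimal transport map $\Trad$ from $\rho=\mathcal N(0,I)$ to $\pirad$. Their algorithm, \texttt{radVI}, adapts the polyhedral method of \citet{JCP} for mean-field VI. For smooth and strongly convex $V$, they bound two derivatives of $\Trad$ (their Theorem~3.5) and deduce that \texttt{radVI} converges at a nearly dimension-free rate (their Theorem~4.3).

Their proof has several layers. The first derivative is controlled by the contraction theorem of \citet{Caf}, and the second by expanding the Monge--Amp\`ere equation about the modes of two radial laws, which must be shown to nearly correspond. An interpolant then approximates both $\Trad$ and its Jacobian. Results of \citet{JCP} transfer this approximation to the minimizer of the discretized problem and supply the smoothness of the objective. Finally, a theorem on projected gradient descent gives convergence to that minimizer. We know of no other proof. \citet{Nyl} recently obtained accelerated rates for a different, proximal algorithm, and their radial approximation bound builds on that of \citet{GCFP}.

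\subsection{Contributions}

We replace these layers by two observations. No result of the papers above is used.

In Section~\ref{sec:setup}, we observe that the slope of the optimal map is a \emph{ratio of two concave functions} on $[0,1]$. A maximum principle bounds the ratio, and concavity alone bounds its logarithmic derivative. This proves the regularity theorem without its factor $\kappa$; see Theorem~\ref{thm:reg}.

In Section~\ref{sec:opt}, we observe that the gradient of the objective involves the slope of a map only through the average of its \emph{reciprocal} on each cell. Matching these averages gives an explicit approximate fixed point of the algorithm. Since a gradient step is a contraction, convergence follows from the triangle inequality; see Theorem~\ref{thm:conv}. The discretized minimizer never appears, and there is no Jacobian error to transfer to it.

One point about the statement needs care. Theorem~4.3 of \citet{GCFP} lists, up to logarithms, $J=\kappa^2/\eps$ basis functions, step size $h=\eps/(L\kappa^2)$, and $K=\kappa^5/\eps$ iterations, where $L$ is the smoothness of $V$. Its proof (their Appendix~C.4) takes $h=1/(LJ^2)$ and $K=\kappa J^2$, which for this $J$ equal $\eps^2/(L\kappa^4)$ and $\kappa^5/\eps^2$. We prove the theorem in both consistent forms: with the listed $J$ and the values of $h,K$ that its proof yields, and with the listed $h,K$ and a \emph{smaller} $J$. We do not claim it for the listed $J$ and $h$ together, where the gradient step is unstable (Remark~\ref{rem:step}).

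\subsection*{Notation}
The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants, and a tilde also hides logarithmic factors. We write $\nu$ for the law of $\|X\|$ under $X\sim\rho$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. We set $m\defeq\sqrt{d-1}$. The distribution function of a density $p$ is $F_p$.

\section{Background}

\subsection{Primer on radial maps}

A profile $u:[0,\infty)\to[0,\infty)$ with $u(0)=0$ defines the map $T_u(x)\defeq u(\|x\|)\,x/\|x\|$, and
$\|T_u-T_w\|_{L^2(\rho)}=\|u-w\|_\nu$.
If $u\in L^2(\nu)$ is continuous and increasing, then $T_u$ is the gradient of a convex function, hence the optimal map from $\rho$ to $(T_u)_\sharp\rho$ \citep{Bre}.

The chi distribution $\nu$ has density $p\propto\exp(-U)$ on $(0,\infty)$, where
\begin{align*}
U(r)\defeq\frac{r^2}{2}-m^2\log r\,,\qquad U'(r)=\Bigl(1+\frac mr\Bigr)(r-m)\,,\qquad U''(r)=1+\frac{m^2}{r^2}\,.
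\end{align*}
We will use two of its moments (for $d\ge5$) and its Chernoff bound:
\begin{align}\label{eq:chi}
\int r^4\dd\nu=d(d+2)\,,\qquad \int r^{-4}\dd\nu=\frac1{(d-2)(d-4)}\,,\qquad \nu\bigl(|r-\sqrt d|\ge R\bigr)\le2e^{-R^2/2}\,.
\end{align}

\subsection{Monotone transport via isoperimetric functions}

Let $q\propto\exp(-W)$ be another density on $(0,\infty)$, with $W\in C^2$, and let $\Psi\defeq F_q^{-1}\circ F_p$ be the increasing map from $p$ to $q$. Define the isoperimetric functions $A\defeq p\circ F_p^{-1}$ and $B\defeq q\circ F_q^{-1}$. At $t=F_p(r)$, the chain rule gives $A'(t)=-U'(r)$, $B'(t)=-W'(\Psi(r))$, and
\begin{align}\label{eq:iso}
\Psi'(r)=\frac{A(t)}{B(t)}\,,\qquad A''(t)=-\frac{U''(r)}{A(t)}\,,\qquad B''(t)=-\frac{W''(\Psi(r))}{B(t)}\,.
\end{align}
In particular, log-concave densities have concave isoperimetric functions. These facts are classical; see \citet{Bob} and \citet[Section~4.3]{Mil}, who credits the transport observation to Bobkov and Houdr\'e.

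\section{Setup and regularity results}\label{sec:setup}

Throughout, $V\in C^2(\R^d)$ satisfies
\begin{align}\label{WC}\tag{$\mathsf{WC}$}
0\prec\ell I\preceq\nabla^2V\preceq LI\,,
\end{align}
and we put $\kappa\defeq L/\ell$, $\alpha\defeq1/\sqrt L$, and $\beta\defeq1/\sqrt\ell$. \citet{GCFP} also ask that $V$ be minimized at the origin, which we do not need.

\subsection{The radial minimizer}\label{sec:min}

Let $\overline V(s)$ be the average of $V(s\theta)$ over unit vectors $\theta$. The following description is due to \citet[Section~3.1]{GCFP}; Appendix~\ref{app:min} has a direct proof.

\begin{prop}[Radial minimizer]\label{prop:min}
The unique minimizer is $\pirad\propto\exp(-\overline V(\|\cdot\|))$. Moreover, $\overline V'(0)=0$ and $\ell\le\overline V''\le L$.
\end{prop}

From now on, $W(s)\defeq\overline V(s)-m^2\log s$. Then $q$ is the law of the norm under $\pirad$, and so $\Trad=T_\Psi$. Since $W''(s)=\overline V''(s)+m^2/s^2$, we have
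\begin{align}\label{eq:W}
\ell\le W''(s)\le L\,U''(r)\quad\text{if }s\ge\alpha r\,,\qquad\quad W''(s)\ge\ell\,U''(r)\quad\text{if }s\le\beta r\,.
\end{align}

\subsection{Regularity of the optimal profile}

\begin{theorem}[Regularity]\label{thm:reg}
Assume \eqref{WC}, and let $g(r)\defeq(1+m/r)\,(1+|r-m|)$. For all $r>0$,
\begin{align*}
\frac1{\sqrt L}\le\Psi'(r)\le\frac1{\sqrt\ell}\,,\qquad|\Psi''(r)|\le11\,g(r)\,\Psi'(r)\,.
\end{align*}
In particular, $|\Psi''(r)|\le33\,\ell^{-1/2}\,(1+d/r^2)\,(1+|r-\sqrt d|)$.
\end{theorem}

This is Theorem~3.5 of \citet{GCFP} with the factor $\kappa$ removed from the second bound. The proof is in Appendix~\ref{app:reg}. For the first bound, we follow the radial version of Caffarelli's argument given by \citet[Section~5.1]{KM}, but work in the variable $t\in[0,1]$, where maxima are attained. The second bound uses only the log-concavity of $q$. That log-concavity alone controls the logarithm of the derivative of a transport map is a theme of \citet{KK}.

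\section{Average then contract}\label{sec:opt}

We first recall the parametrization of \citet{GCFP}, for which $d\ge3$. Fix a cutoff $R$ and a mesh size $\delta$ dividing $R$, with
\begin{align}\label{eq:mesh}
2\le R\le\sqrt d/2\,,\qquad\delta\le1/R\,.
\end{align}
These correspond to the conditions $R\ll\sqrt d$ and $\delta\lesssim1/R$ in their Appendices~C.1 and~C.3. Let $J\defeq2R/\delta+1$, $a_0\defeq0$, and $a_j\defeq\sqrt d-R+(j-1)\delta$ for $1\le j\le J+1$. For $0\le j\le J$, the ramp $\Psi_j$ rises linearly from $0$ to $1$ across the cell $I_j\defeq[a_j,a_{j+1}]$ and is constant on either side. Put
\begin{align*}
u_\lambda(r)\defeq\alpha r+\sum_{j=0}^J\lambda_j\Psi_j(r)\,,\qquad\cK\defeq\{u_\lambda:\lambda\in\R_+^{J+1}\}\,,\qquad\cS\defeq\operatorname{span}\{\Psi_0,\dots,\Psi_J\}\,.
\end{align*}
Thus $\cK$ consists of the continuous profiles with a constant slope of at least $\alpha$ on each cell, and slope $\alpha$ afterwards. On the window $\cI\defeq[a_1,a_{J+1}]$, we have $m/r\le2$ and $|r-m|\le R+1$, so
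\begin{align}\label{eq:window}
U''\le5\,,\qquad|(\log p)'|\le g\le6R\,,\qquad|(\log\Psi')'|\le66R\qquad\text{on }\cI\,.
\end{align}

\subsection{The algorithm: \texttt{radVI}}

For a Lipschitz profile with $u'\ge\alpha$, we have $\det DT_u=u'\,(u/r)^{d-1}$. By a change of variables, $\kl{(T_u)_\sharp\rho}{\pi}$ equals $\cF(u)$ plus a constant independent of $u$, where
\begin{align}\label{eq:F}
\cF(u)\defeq\int\bigl(W(u)-\log u'\bigr)\dd\nu\,,\qquad D\cF(u)[v]=\int\Bigl(W'(u)\,v-\frac{v'}{u'}\Bigr)\dd\nu\,.
\end{align}
Since $p/\Psi'=q(\Psi)$, we have $(p/\Psi')'=-W'(\Psi)\,p$. Integration by parts then gives
\begin{align}\label{eq:EL}
D\cF(\Psi)[v]=0\qquad\text{for every Lipschitz }v\text{ with }v(0)=0\,,
\end{align}
where the boundary terms vanish because $p/\Psi'\le\sqrt L\,p$.

Let $\nabla\cF(u)\in\cS$ represent $D\cF(u)$ on $\cS$ in the inner product of $L^2(\nu)$. Starting from any $u_0\in\cK$, \texttt{radVI} with exact gradients and step size $h>0$ is
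\begin{align}\label{eq:iter}
u_{k+1}=\Proj_{\cK}\bigl(u_k-h\,\nabla\cF(u_k)\bigr)\,,
\end{align}
with the projection taken in $L^2(\nu)$. If $Q$ is the Gram matrix of the ramps, then $\lambda\mapsto u_\lambda$ is an isometry for $\|\cdot\|_Q$, so \eqref{eq:iter} is exactly their update $\lambda\leftarrow\Proj_{\R_+^{J+1},\|\cdot\|_Q}(\lambda-hQ^{-1}\nabla_\lambda\cF(u_\lambda))$.

\subsection{Approximation guarantees}

For $v\in\cS$, the derivative $v'$ is constant on each cell. The last term of \eqref{eq:F} therefore depends only on the cell averages of $1/u'$. This suggests defining $\hat u$ by $\hat u(0)=0$ and
\begin{align}\label{eq:uhat}
\hat u'\defeq
\begin{cases}
\Psi(a_1)/a_1&\text{on }I_0\,,\\[2pt]
\Bigl(\dfrac1{\nu(I_j)}\displaystyle\int_{I_j}\frac{\mathrm d\nu}{\Psi'}\Bigr)^{-1}&\text{on }I_j\,,\ 1\le j\le J\,,\\[8pt]
\alpha&\text{beyond }a_{J+1}\,.
\end{cases}
\end{align}
By Theorem~\ref{thm:reg}, all of these slopes lie in $[\alpha,\beta]$, so $\hat u\in\cK$. Harmonic averaging is a classical way to preserve fluxes when discretizing elliptic equations \citep{TS,BO,MZ}. Here it enters only the analysis.

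\begin{prop}[Approximate stationarity]\label{prop:approx}
Assume \eqref{WC} and \eqref{eq:mesh}, and let $\eta\defeq R^3\delta^2+\sqrt d\,e^{-R^2/8}$. Then
\begin{align*}
\|\hat u-\Psi\|_\nu\lesssim\beta\eta\,,\qquad\|\nabla\cF(\hat u)\|_\nu\lesssim L\beta\eta\,.
\end{align*}
\end{prop}

See Appendix~\ref{app:approx} for the proof.

\subsection{Optimization guarantees}

We can now state the convergence theorem. Write $\KL_0\defeq\kl{(T_{u_0})_\sharp\rho}{\pi}$.

\begin{theorem}[Convergence of \texttt{radVI}]\label{thm:conv}
There are absolute constants $c,C>0$ such that, under \eqref{WC} and \eqref{eq:mesh}, the iterates \eqref{eq:iter} with $h\le c\,\delta^2/L$ satisfy, for every $k\ge0$,
\begin{align*}
\sqrt\ell\,\|T_{u_k}-\Trad\|_{L^2(\rho)}\le e^{-\ell hk}\sqrt{2\KL_0}+C\kappa\,\bigl(R^3\delta^2+\sqrt d\,e^{-R^2/8}\bigr)\,.
\end{align*}
\end{theorem}

The one remaining ingredient is a bound on the Hessian. It is Proposition~4.4 of \citet{GCFP}, modelled on \citet{JCP}. We reprove it in Appendix~\ref{app:hess} by the same cell-by-cell idea.

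\begin{prop}\label{prop:hess}
Under \eqref{WC} and \eqref{eq:mesh}, every $u\in\cK$ and $v\in\cS$ satisfy
$\ell\,\|v\|_\nu^2\le D^2\cF(u)[v,v]\lesssim L\delta^{-2}\,\|v\|_\nu^2$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
For small $c$, the derivative of $u\mapsto u-h\nabla\cF(u)$ is symmetric with spectrum in $[0,1-h\ell]$. This map is therefore $(1-h\ell)$-Lipschitz on the convex set $\cK$. The projection is $1$-Lipschitz and fixes $\hat u$, so
\begin{align*}
\|u_{k+1}-\hat u\|_\nu\le\|u_k-h\nabla\cF(u_k)-\hat u\|_\nu\le(1-h\ell)\,\|u_k-\hat u\|_\nu+h\,\|\nabla\cF(\hat u)\|_\nu\,.
\end{align*}
Iterating and using the triangle inequality twice,
\begin{align*}
\|u_k-\Psi\|_\nu\le e^{-\ell hk}\,\|u_0-\Psi\|_\nu+2\,\|\hat u-\Psi\|_\nu+\ell^{-1}\,\|\nabla\cF(\hat u)\|_\nu\,.
\end{align*}
The last two terms are $O(\kappa\beta\eta)$ by Proposition~\ref{prop:approx}. For the first, $W''\ge\ell$, the convexity of $-\log$, and \eqref{eq:EL} with $v=u_0-\Psi$ give
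$\frac\ell2\,\|u_0-\Psi\|_\nu^2\le\cF(u_0)-\cF(\Psi)\le\KL_0$.
\end{proof}

As in the proof of \citet{GCFP}, we call $T$ \emph{$\eps$-close} to $\Trad$ if $\sqrt\ell\,\|T-\Trad\|_{L^2(\rho)}\le\eps$.

\begin{cor}[Iteration complexity]\label{cor}
Assume \eqref{WC} and let $\eps\in(0,1]$. Take $R\asymp\sqrt{\log(\kappa d/\eps)}$ with a large enough constant, and suppose $R\le\sqrt d/2$. For each row below, $T_{u_K}$ is $\eps$-close to $\Trad$ for all $K\ge N\log(8\KL_0/\eps^2)$.
\begin{center}
\begin{tabular}{cccc}
\toprule
&$J$&$h$&$N$\\
\midrule
\textup{(a)}&$\widetilde\Theta(\kappa^2/\eps)$&$\widetilde\Theta(\eps^2/(L\kappa^4))$&$\widetilde\Theta(\kappa^5/\eps^2)$\\
\textup{(b)}&$\widetilde\Theta(\kappa/\sqrt\eps)$&$\widetilde\Theta(\eps/(L\kappa^2))$&$\widetilde\Theta(\kappa^3/\eps)$\\
\textup{(c)}&$\widetilde\Theta(\sqrt{\kappa/\eps})$&$\widetilde\Theta(\eps/(L\kappa))$&$\widetilde\Theta(\kappa^2/\eps)$\\
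\bottomrule
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
Let $\tau$ be $\eps^2/\kappa^4$, $\eps/\kappa^2$, or $\eps/\kappa$, respectively. Take $\delta^2\asymp\tau/R^3$ with a small enough constant, $h=c\,\delta^2/L$, and $N=1/(2\ell h)$. Then \eqref{eq:mesh} holds. Since $\kappa\tau\le\eps$, each of the two terms in Theorem~\ref{thm:conv} is at most $\eps/2$.
\end{proof}

The cutoff $R$ is that of the original proof, as is the resulting restriction that $\eps/\kappa$ not be exponentially small in $d$. Row~(a) is what that proof yields. Row~(b) attains the stated step size and implies the stated iteration count $\widetilde O(\kappa^5/\eps)$. Row~(c) improves all three stated parameters.

\begin{remark}\label{rem:step}
The scaling of $h$ with $\delta^2$ is needed for stability. The hat function $v=\Psi_1-\Psi_2$ satisfies $|v|\le\delta|v'|$, and $\hat u'\le\beta$, so
\begin{align*}
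D^2\cF(\hat u)[v,v]\ge\int(v'/\hat u')^2\dd\nu\ge\ell\delta^{-2}\,\|v\|_\nu^2\,.
\end{align*}
The derivative of the gradient step at $\hat u$ thus has norm at least $h\ell\delta^{-2}-1$. Combining $J=\widetilde\Theta(\kappa^2/\eps)$ with $h=\widetilde\Theta(\eps/(L\kappa^2))$ would give $h\ell\delta^{-2}=\widetilde\Theta(\kappa/\eps)$.
\end{remark}

\section{Conclusion}

The guarantees for \texttt{radVI} follow from the concavity of two functions on $[0,1]$ and from one comparison profile. Harmonic averaging makes the error quadratic in the mesh size, which is why $\widetilde O(1/\eps)$ iterations suffice for fixed $\kappa$. We have treated only exact gradients. It would be interesting to see what the same profile gives for stochastic gradients and for mean-field VI.

\appendix

\section{Proof of Proposition~\ref{prop:min}}\label{app:min}

Differentiating under the average gives $\overline V''\in[\ell,L]$, and $\overline V'(0)=0$ because $\overline V$ is even. Let $\bar\pi\propto\exp(-\overline V(\|\cdot\|))$. As $\pi$ has Gaussian tails, only measures with a finite second moment have finite divergence from it. For any such radial $\mu$, we have $\int V\dd\mu=\int\overline V(\|\cdot\|)\dd\mu$. Hence $\kl{\mu}{\pi}$ equals $\kl{\mu}{\bar\pi}$ plus a constant, and is minimized exactly at $\mu=\bar\pi$.\qed

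\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Let $d\ge2$. The functions $A$ and $B$ are positive and concave on $(0,1)$, and they extend continuously by zero to both endpoints. We always take $t=F_p(r)$.

\medskip\noindent\textbf{Step 1: Bound $\Psi$.}
The ratio of $q(s)$ to the density $\beta^{-1}p(s/\beta)$ is proportional to $\exp(\ell s^2/2-\overline V(s))$, which is non-increasing by Proposition~\ref{prop:min}. The difference of these two densities is therefore first non-negative and then non-positive. Integrating it gives $F_q(\beta r)\ge F_p(r)$, that is, $\Psi(r)\le\beta r$. The same argument with $L$ in place of $\ell$ gives $\Psi(r)\ge\alpha r$. By \eqref{eq:W},
\begin{align*}
\ell\,U''(r)\le W''(\Psi(r))\le L\,U''(r)\,.
\end{align*}

\noindent\textbf{Step 2: Bound $\Psi'$.}
Wherever $A>\beta B$, the identities \eqref{eq:iso} give
\begin{align*}
(A-\beta B)''=\frac{\beta\,W''(\Psi)}{B}-\frac{U''}{A}\ge U''\,\Bigl(\frac1{\beta B}-\frac1A\Bigr)>0\,.
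\end{align*}
So $A-\beta B$, which vanishes at $0$ and $1$, has no positive maximum. Likewise, wherever $\alpha B>A$, we have $(\alpha B-A)''\ge U''\,(1/A-1/(\alpha B))>0$, so $\alpha B-A$ has no positive maximum. Thus $\Psi'=A/B\in[\alpha,\beta]$.

\medskip\noindent\textbf{Step 3: Bound $\Psi''$.}
Let $f\in\{A,B\}$. The tangent to $f$ at $t$ is non-negative at $0$ and at $1$, which says that $f'(t)/f(t)\in[-1/(1-t),\,1/t]$. Consequently,
\begin{align}\label{eq:hazard}
\frac{|\Psi''(r)|}{\Psi'(r)}=p(r)\,\Bigl|\frac{A'(t)}{A(t)}-\frac{B'(t)}{B(t)}\Bigr|\le\frac{p(r)}{F_p(r)}+\frac{p(r)}{1-F_p(r)}\,.
\end{align}
The right-hand side involves only the chi distribution. Write $g=g(r)$, so that $|U'(r)|\le g$, $U''(r)\le g^2$, and $1/g\le r$. For $|s-r|\le1/(2g)$, we have $s\ge r/2$ and hence $U''(s)\le4g^2$. Taylor's formula gives $U(s)\le U(r)+1$ on this interval. So $F_p(r)$ and $1-F_p(r)$ are both at least $p(r)/(2eg)$, and \eqref{eq:hazard} is at most $4eg\le11g$. The last claim of the theorem follows from $1+m/r\le\frac32\,(1+d/r^2)$ and $|\sqrt d-m|\le1$.

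\medskip
For $d=1$, drop all terms containing $m$, and run Steps~2 and~3 on the whole line with $U(r)=r^2/2$ and $W=\overline V$. The conclusion of Step~1 and the bound $U''\le4g^2$ are then immediate.\qed

\section{Omitted proofs from Section~\ref{sec:opt}}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\textbf{Step 1: Cancel the slope terms.}
Let $v\in\cS$, and subtract \eqref{eq:EL} from $D\cF(\hat u)[v]$. By \eqref{eq:uhat}, the terms containing $v'$ cancel on each of $I_1,\dots,I_J$. Also, $v'=0$ beyond $a_{J+1}$, and $v'=v/r$ on $I_0$. What remains is
\begin{align*}
D\cF(\hat u)[v]=\int\Bigl[W'(\hat u)-W'(\Psi)+\frac{\mathbf 1_{I_0}}{r}\,\Bigl(\frac1{\Psi'}-\frac1{\hat u'}\Bigr)\Bigr]\,v\dd\nu\,.
\end{align*}
Both $\hat u$ and $\Psi$ have slopes in $[\alpha,\beta]$, and hence values in $[\alpha r,\beta r]$. By \eqref{eq:W}, the bracket is at most $L\omega$ in absolute value, where
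\begin{align*}
\omega\defeq U''\,|\hat u-\Psi|+\frac\alpha r\,\mathbf 1_{I_0}\,.
\end{align*}
Therefore $\|\nabla\cF(\hat u)\|_\nu\le L\,\|\omega\|_\nu$. Since also $|\hat u-\Psi|\le\omega$, it suffices to show that $\|\omega\|_\nu\lesssim\beta\eta$.

\medskip\noindent\textbf{Step 2: Bound $\omega$ on the window.}
Fix $j\ge1$, and let $\avg$ denote the Lebesgue average over $I_j$. On this cell, write $\Psi'=s\,(1+\varphi)$ and $p=\bar p\,(1+\psi)$, where $s\defeq\avg\Psi'$ and $\bar p\defeq\avg p$. Then $\avg\varphi=\avg\psi=0$. By \eqref{eq:window} and $R\delta\le1$, both $\varphi$ and $\psi$ are $O(R\delta)$, and $1/(1+\varphi)=O(1)$. Hence
\begin{align*}
\frac s{\hat u'}=\avg\frac{1+\psi}{1+\varphi}=\avg\Bigl(1+(\psi-\varphi)-\frac{\varphi\,(\psi-\varphi)}{1+\varphi}\Bigr)=1+O(R^2\delta^2)\,.
\end{align*}
So $\hat u-\Psi$ changes by $\delta\,(\hat u'-s)=O(\beta R^2\delta^3)$ across the whole cell, and its derivative $\hat u'-s-s\varphi$ is $O(\beta R\delta)$ within the cell. It vanishes at $a_1$, and there are $J\le3R/\delta$ such cells. Thus $\omega\le5\,|\hat u-\Psi|\lesssim\beta R^3\delta^2$ almost everywhere on $\cI$.

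\medskip\noindent\textbf{Step 3: Bound $\omega$ off the window.}
The crude estimate $|\hat u-\Psi|\le\beta r$ gives $\omega\le\beta\,(r+d/r)$ everywhere. Since \eqref{eq:mesh} forces $d\ge16$, Cauchy--Schwarz and \eqref{eq:chi} yield
\begin{align*}
\|\omega\,\mathbf 1_{\cI^{\mathsf c}}\|_\nu\le\beta\,\|r+d/r\|_{L^4(\nu)}\;\nu(\cI^{\mathsf c})^{1/4}\lesssim\beta\sqrt d\,e^{-R^2/8}\,.
\end{align*}
Together with Step~2, this gives $\|\omega\|_\nu\lesssim\beta\eta$.\qed

\subsection{Proof of Proposition~\ref{prop:hess}}\label{app:hess}

Differentiating \eqref{eq:F}, and using $u'\ge\alpha$, $u\ge\alpha r$, and \eqref{eq:W},
\begin{align*}
\ell\,\|v\|_\nu^2\le D^2\cF(u)[v,v]=\int\Bigl(W''(u)\,v^2+\frac{(v')^2}{(u')^2}\Bigr)\dd\nu\le L\int\bigl(U''v^2+(v')^2\bigr)\dd\nu\,.
\end{align*}
We bound the last integral piece by piece. On $[a_1,\infty)$ we have $U''\le5$, and $v'=0$ beyond $a_{J+1}$. On a cell $I_j$ with $j\ge1$, the affine function $v$ satisfies $\int_{I_j}(v')^2\dd r\le12\,\delta^{-2}\int_{I_j}v^2\dd r$. By \eqref{eq:window}, $p$ varies there by a factor of at most $e^6$, so the same holds for $\nu$ up to a constant.

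On $I_0$, we have $v=br$ for some $b$, so the integrand is $b^2\,(r^2+d)\le2d\,b^2$. Since $a_1\le m$, the density $p$ increases on $I_0$. At least half of the mass of $I_0$ thus lies in $[a_1/2,a_1]$, where $r^2\ge d/16$. This gives $2d\,b^2\,\nu(I_0)\le64\int_{I_0}v^2\dd\nu$. Summing the pieces and using $\delta\le1$ completes the proof.\qed

\end{document}
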